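# Spectral error bounds for the normal approximation in the homogeneous Ising model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Murua-Sazo and Maitra approximate the Ising partition function on a regular graph by treating the number of edges induced by $\ell$ random nodes as normal. We bound the error of this approach, far into the tails of that distribution. Let $\lambda$ and $\omega$ be the operator and Frobenius norms of the centered adjacency matrix, and let $\rho=\lambda/\omega$. For every regular graph, every external field and every interaction $\beta$ with $|\beta|\lambda\le1/12$, the normal approximation with the exact variance gives the log partition function to within $O(|\beta|^3\lambda\omega^2)$. We also count the $\ell$-node sets whose number of edges equals a given integer lying $z$ standard deviations from the mean. If the proportion of nodes chosen is bounded away from 0 and 1, and $\rho(1+|z|)$ is below a small constant, this count is its normal prediction times $\exp\{O(\rho(1+|z|^3))\}$. For near-Ramanujan graphs, this covers a constant fraction of the whole range of edge counts. Families of strongly regular graphs attain both cubic error terms.

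## I. Introduction

Let $G$ be a $k$-regular simple graph on a set $V$ of $n\ge4$ nodes, with $1\le k\le n-2$. The homogeneous Ising model gives $\mathbf x\in\{0,1\}^V$ the probability
$$
Z(\alpha,\beta)^{-1}\exp\Big\{\alpha\sum_v x_v-\beta\sum_{u\sim v}(x_u-x_v)^2\Big\}.
$$
Let $Y(s,\ell)$ be the number of $\ell$-node sets that induce exactly $s$ edges. Write $\mu_\ell$, $\sigma_\ell^2$ and $\mathcal M_\ell$ for the mean, variance and moment generating function (MGF) of the distribution $p(s|\ell)=Y(s,\ell)/\binom n\ell$. Then
$$
Z(\alpha,\beta)=\sum_{\ell=0}^n\binom n\ell e^{(\alpha-k\beta)\ell}\mathcal M_\ell(2\beta).\tag{1}
$$
Murua-Sazo and Maitra [1] replace $p(\cdot|\ell)$ in (1) by a normal distribution. This gives fast formulae that depend on the graph only through $n$ and $k$, and they support them with heuristics and simulation.

A central limit theorem does not justify this step. Under a normal law, the MGF at $2\beta$ is governed by values about $2\beta\sigma_\ell$ standard deviations from the mean, and $\sigma_\ell$ is typically of order $\sqrt{nk}$. We therefore ask: *how far into the tails are the counts $Y(s,\ell)$ normal, and which feature of the graph controls the error?*

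Earlier work on $p(\cdot|\ell)$ concerns its center. Its first two moments go back to Moran [2]. Bresler and Nagaraj [3] proved a central limit theorem for regular graphs with $k=o(n)$. For $\ell/n$ bounded away from 0 and 1, Kwan, Sah, Sauermann and Sawhney [4] showed that $p(s|\ell)=O(1/n)$ in Ramsey graphs, and noted that their method adapts to dense graphs with near-optimal spectral expansion. The closest result is due to Balister, Powierski, Scott and Tan [5]. For a dense Erdős–Rényi graph, they proved a local limit theorem with relative error $n^{-1/14+o(1)}$ near the mean, and they asked about sparse graphs. None of these results estimates an exponentially small point probability. For partition functions, mean-field approximations [6], [7] retain only the mean of $p(\cdot|\ell)$. Spectral conditions have been used to study dynamics [8], [9] and free energies [10].

Our answer is spectral. Let $A$ be the adjacency matrix, and set
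$$
\theta=\frac k{n-1},\qquad B=A-\theta(\mathbf 1\mathbf 1^\top-I),\qquad \lambda=\|B\|,\qquad \omega^2=\operatorname{tr}B^2=nk(1-\theta),\qquad \rho=\frac\lambda\omega .
$$
Thus $\lambda$ is within 1 of the largest nontrivial absolute eigenvalue of $A$.

Theorem 4 bounds the error in $\log\mathcal M_\ell(2\beta)$, and hence in $\log Z$, by $O(|\beta|^3\lambda\omega^2)$ whenever $|\beta|\lambda\le1/12$. On good expanders this allows $\beta$ of order $k^{-1/2}$, whereas the phase transition on the $k$-regular tree occurs at order $k^{-1}$.

Theorem 6, our main result, states that
$$
Y(s,\ell)=\binom n\ell\frac{\phi(z)}{\sigma_\ell}\exp\big\{O\big(\rho(1+|z|^3)\big)\big\},\qquad z=\frac{s-\mu_\ell}{\sigma_\ell},
$$
where $\phi$ is the standard normal density. It requires only that $\ell/n$ be bounded away from 0 and 1 and that $\rho(1+|z|)$ be below a small constant. It is an analogue of Richter's theorem for independent sums [11]. The graph is deterministic and may be sparse or dense. For dense regular graphs with $\lambda=O(\sqrt n)$, the relative error near the mean is $O(n^{-1/2})$, and the estimate reaches probabilities that are exponentially small in $n$. The graphs in [5] are not regular, so neither theorem contains the other.

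Section II proves the two theorems. Section III shows that their cubic terms are attained, Section IV gives applications, and Section V discusses limitations. A supplement, with labels prefixed by "S", proves the Fourier estimate behind Theorem 6.

## II. Error bounds for the normal approximation

### A. Notation and the first two moments

Fix $\ell$, and drop it from $\mu_\ell$ and $\sigma_\ell$. For $U\subseteq V$ with indicator vector $\mathbf x$, let $S$ be the number of edges inside $U$, and put
$$
W=\tfrac12\mathbf x^\top B\mathbf x,\qquad \mathbf h=B\mathbf x .
$$
The matrix $B$ has zero diagonal, zero row sums and entries in $[-1,1]$. Each row has squared norm $k(1-\theta)$. If $|U|=\ell$, then $W=S-\mu$, where $\mu=\theta\binom\ell2$.

Let $\pi_j$ be the probability that a uniform $\ell$-set contains $j$ given nodes. Expanding $W^2$ and using the zero row sums gives
$$
\sigma^2=\frac{\omega^2}2(\pi_2-2\pi_3+\pi_4)=\frac{\omega^2}{2}\,\frac{\ell(\ell-1)(n-\ell)(n-\ell-1)}{n(n-1)(n-2)(n-3)}.\tag{2}
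$$

*Remark.* When $k=o(n)$ and $\ell/n$ is bounded away from 0 and 1, the expression for $\operatorname{Var}(2S)$ in [1, Proposition 2] is asymptotically half the exact value $4\sigma^2$. We use (2), and omit the truncation factor of [1]. The approximation that we study is therefore
$$
Z_N(\alpha,\beta)=\sum_{\ell=0}^n\binom n\ell\exp\big\{(\alpha-k\beta)\ell+2\beta\mu_\ell+2\beta^2\sigma_\ell^2\big\}.
$$

Complementing $G$ negates $B$ and $W$ and preserves $\lambda$, $\omega$ and $\sigma$. In proofs we may therefore assume $\theta\le1/2$. We write $\lesssim$ and $\asymp$ for comparisons up to constants, and $c$ for a positive constant that may change between uses. Then
$$
\omega^2\asymp nk,\qquad k\asymp\omega^2/n\le\lambda^2,\qquad n^{-1/2}\le\rho\le3\sqrt{k/n}.\tag{3}
$$
We also assume $2\le\ell\le n-2$, since otherwise $W=0$.

Let $\mathbb P_b$ be the law on $\ell$-sets proportional to $e^{bW}$. For $b=2\beta$, this is the Ising model conditioned on having $\ell$ active nodes. Put $\Lambda(b)=\log\mathbb E_0e^{bW}$, so that $\Lambda'(b)=\mathbb E_bW$.

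### B. The normalizing constant

Constants in this subsection are absolute. We begin with a variance inequality, proved by the Gaussian decomposition of [8], [9].

**Proposition 1.** *If $|b|\lambda\le1/6$, then every real function $f$ on the subsets of $V$ satisfies*
$$
\operatorname{Var}_bf(U)\le2\,\mathbb E_b\sum_{w\in U}\{f(U)-f(U\setminus w)\}^2 .
$$

*Proof.* For $\mathbf a\in\mathbb R^V$, let $\nu_{\mathbf a}$ be the law on $\ell$-sets proportional to $e^{\langle\mathbf a,\mathbf x\rangle}$. Its generating polynomial is real stable, hence strongly log-concave. For such a law, [12, Theorem 1.1] states that the chain which deletes a uniform element and resamples conditionally on the remainder has spectral gap at least $1/\ell$.

If $U^-$ is that remainder, the Dirichlet form of the chain is $\mathbb E\operatorname{Var}(f(U)|U^-)\le\mathbb E\{f(U)-f(U^-)\}^2$. So the asserted inequality holds for $\nu_{\mathbf a}$ with constant 1. Taking $f$ linear gives $\operatorname{Cov}_{\nu_{\mathbf a}}(\mathbf x)\preceq I$.

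Take $\tau>0$ with $|b|\lambda\le\tau\le1/6$, and let $\Sigma=2\tau I+bB$, so that $\tau I\preceq\Sigma\preceq3\tau I$. Draw
$$
\mathbf x\sim\mathbb P_b,\qquad \mathbf a\,|\,\mathbf x\sim N(\Sigma\mathbf x,\Sigma).\tag{4}
$$
Since $\mathbf x^\top\mathbf x=\ell$, the joint density is proportional to $\exp(\langle\mathbf a,\mathbf x\rangle-\mathbf a^\top\Sigma^{-1}\mathbf a/2)$. Thus $\mathbf x|\mathbf a\sim\nu_{\mathbf a}$, and the negative log-density of $\mathbf a$ has Hessian $\Sigma^{-1}-\operatorname{Cov}_{\nu_{\mathbf a}}(\mathbf x)\succeq I$. The Brascamp–Lieb inequality [13] gives
$$
\operatorname{Var}\mathbb E(f|\mathbf a)\le\mathbb E\|\nabla_{\mathbf a}\mathbb E(f|\mathbf a)\|^2=\mathbb E\|\operatorname{Cov}(f,\mathbf x|\mathbf a)\|^2\le\mathbb E\operatorname{Var}(f|\mathbf a).
$$
The law of total variance completes the proof. ∎

Under $\mathbb P_b$, a few coordinates of $\mathbf h$ may have large means. We handle them with the truncated fourth power $H_b(d)=\min(b^2d^4,d^2)$.

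**Proposition 2.** *Let $|b'|\le|b|\le1/(6\lambda)$. Then $\operatorname{Var}_{b'}W\lesssim\omega^2$. Moreover, if $D_{uv}=h_v-h_u-jB_{uv}$ with $j\in\{0,1,2\}$, then*
$$
\frac1n\sum_{u,v}\mathbb E_{b'}D_{uv}^2\lesssim\omega^2,\qquad
\frac1n\sum_{u,v}\mathbb E_{b'}H_b(D_{uv})\lesssim b^2\lambda^2\omega^2,\qquad
\frac1n\sum_{u,v}\mathbb E_{b'}D_{uv}^4\lesssim\lambda^2\omega^2+(b\lambda\omega)^4 .
$$

*Proof.* Put $\bar{\mathbf h}=\mathbb E_{b'}\mathbf h$ and $\tilde{\mathbf h}=\mathbf h-\bar{\mathbf h}$. Proposition 1 gives $\operatorname{Cov}_{b'}(\mathbf x)\preceq2I$, so $\mathbb E_{b'}\tilde h_v^2\le2k(1-\theta)$. It also gives
$$
\operatorname{Var}_{b'}(\tilde h_v^2)\le2\sum_wB_{vw}^2\,\mathbb E_{b'}(2|\tilde h_v|+1)^2 .
$$
Hence $\mathbb E_{b'}\tilde h_v^4\lesssim k^2$.

Deleting $w$ decreases $W$ by $h_w$, so $\operatorname{Var}_{b'}W\le4\omega^2+2\|\bar{\mathbf h}\|^2$. Therefore
$$
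\Big\|\frac{d\bar{\mathbf h}}{db'}\Big\|=\|B\operatorname{Cov}_{b'}(\mathbf x,W)\|\le\lambda(2\operatorname{Var}_{b'}W)^{1/2}\le\lambda(3\omega+2\|\bar{\mathbf h}\|).
$$
Since $\bar{\mathbf h}=0$ at $b'=0$, Gronwall's inequality gives $\|\bar{\mathbf h}\|\lesssim|b|\lambda\omega$. The variance bound follows.

Write $D_{uv}=d+d'$ with $d'=\bar h_v-\bar h_u$, so that $\mathbb E_{b'}d^4\lesssim k^2$. The remaining bounds follow from $H_b(d+d')\lesssim b^2d^4+d'^2$, from $\sum_v\bar h_v^4\le\|\bar{\mathbf h}\|^4$, and from $nk^2\lesssim\lambda^2\omega^2$. ∎

We next use Stein's method, with the exchange of nodes employed in [3], [5]. Controlling an MGF through a Stein identity is an idea used in [14]. Replacing $u\in U$ by $v\notin U$ changes $W$ by $\Delta_{uv}=h_v-h_u-B_{uv}$. Define
$$
[\chi(\Delta)]=\frac1{2(n-1)}\sum_{u\in U,\,v\notin U}\chi(\Delta_{uv}),\qquad T=\tfrac12[\Delta^2],\qquad T_b=[\Delta\tanh(b\Delta/2)].
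$$
We have $\sum_{u\in U}h_u=2W$ and $\sum_{v\notin U}h_v=\sum_{u\in U,v\notin U}B_{uv}=-2W$. It follows that $[\Delta]=-W$.

**Proposition 3.** *Let $|b'|\le|b|\le1/(6\lambda)$ and $t\in\mathbb R$. Then*
$$
\big|\mathbb E_b\{(W-T_b-\mathrm itT)e^{\mathrm itW}\}\big|\lesssim|t|\,b^2\lambda^2\omega^2+|t|^3\{\lambda^2\omega^2+(b\lambda\omega)^4\},\tag{5}
$$
$$
\operatorname{Var}_{b'}T_b\lesssim b^2\lambda^2\omega^2,\qquad
\operatorname{Var}_bT\lesssim\lambda^2\omega^2+(b\lambda\omega)^4,\qquad
\mathbb E_{b'}|T_b-bT|\lesssim|b|^3\lambda^2\omega^2.\tag{6}
$$
*In particular, $\mathbb E_bW=\mathbb E_bT_b$ and $\mathbb E_0T=\sigma^2$.*

*Proof.* For an exchange, put $\bar W=W+\Delta/2$, $r=b\Delta/2$ and $r'=t\Delta/2$. Reversing the exchange fixes $\bar W$ and negates $\Delta$. Also,
$$
W-T_b=-[\Delta(1+\tanh r)],\qquad e^{bW}(1+\tanh r)=e^{b\bar W}\operatorname{sech}r .
$$
Write the expectation in (5) as a sum over sets and exchanges, and average each term with its reversal. Apart from normalization, the summand becomes
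$$
\mathrm i\Delta\,e^{(b+\mathrm it)\bar W}\{\sin r'\operatorname{sech}r-r'\cosh(r+\mathrm ir')\}.
$$
The expression in braces is $O\{|r'|(r'^2+\tanh^2r)\cosh r\}$. The factor $e^{b\bar W}\cosh r$ is the average of the weights of the two sets. So the left side of (5) is $O(\mathbb E_b[|t|^3\Delta^4+|t|H_b(\Delta)])$, and Proposition 2 proves (5). The two final identities follow by taking $t=0$, and by taking $b=0$ and differentiating at $t=0$.

For the variances, let $\chi$ be even, with $\chi(0)=0$ and $|\chi''|\le\kappa$. Define $f(U)=[\chi(\Delta)]$ for sets of every size. For $w\in U$,
$$
\begin{aligned}
2(n-1)\{f(U\setminus w)-f(U)\}={}&\sum_{u\in U}\chi(h_w-h_u)-\sum_{v\notin U}\chi(h_v-h_w-2B_{wv})\\
&+\sum_{u\in U,v\notin U}\{\chi(\Delta_{uv}+B_{uw}-B_{vw})-\chi(\Delta_{uv})\}.
\end{aligned}
$$
By Taylor's theorem, the last sum is $(B\mathbf g)_w+O(\kappa nk)$. Here $g_u=\sum_{v\notin U}\chi'(\Delta_{uv})$ for $u\in U$, and $g_v=-\sum_{u\in U}\chi'(\Delta_{uv})$ for $v\notin U$. By Cauchy–Schwarz, $\|\mathbf g\|^2\lesssim n^2\kappa^2[\Delta^2]$. Propositions 1 and 2 now give
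$$
\operatorname{Var}_{b'}f\lesssim\kappa^2\lambda^2\omega^2+\frac1n\sum_{v,w}\mathbb E_{b'}\{\chi(h_v-h_w)^2+\chi(h_v-h_w-2B_{wv})^2\}.
$$
For $\chi(d)=d\tanh(bd/2)$, we have $\kappa\lesssim|b|$ and $\chi^2\le H_b$. For $\chi(d)=d^2/2$, we have $\kappa=1$. Proposition 2 then yields both variance bounds. It also yields the last bound in (6), because $|T_b-bT|\lesssim|b|\,[H_b(\Delta)]$. ∎

**Theorem 4.** *For every regular graph as in Section I, every $\ell$, and every real $b$ with $|b|\lambda\le1/6$,*
$$
\Lambda'(b)=b\sigma^2+O(b^2\lambda\omega^2),\qquad
\log\mathcal M_\ell(b)=b\mu+\tfrac12b^2\sigma^2+O(|b|^3\lambda\omega^2).\tag{7}
$$
*Consequently, for every real $\alpha$ and every real $\beta$ with $|\beta|\lambda\le1/12$,*
$$
|\log Z(\alpha,\beta)-\log Z_N(\alpha,\beta)|\lesssim|\beta|^3\lambda\omega^2 .
$$
*The implied constants are absolute.*

*Proof.* By Propositions 2 and 3,
$$
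\Lambda'(b)=\mathbb E_bT_b=\mathbb E_0T_b+\int_0^b\operatorname{Cov}_{b'}(T_b,W)\,db'
=b\sigma^2+O(|b|^3\lambda^2\omega^2)+O(b^2\lambda\omega^2).
$$
This is the first estimate, and integration gives the second. It is uniform in $\ell$, so it applies to every term of (1). ∎

The first estimate in (7) is an approximation to the mean spin interaction given the number of active nodes. Combined with (6), it also gives
$$
\mathbb E_bT=\sigma^2+O(|b|\lambda\omega^2).\tag{8}
$$

### C. The subgraph counts

Fix $\eta\in(0,1/2]$, and suppose that $\eta\le\ell/n\le1-\eta$. From now on, constants may depend on $\eta$. We will take $\rho$ small, so $n$ is large by (3) and $\sigma\asymp\omega$.

To isolate a single value of $S$, we must control its characteristic function under $\mathbb P_b$ on all of $[-\pi,\pi]$. Let $\Psi(t)$ be the least number such that
$$
|\mathbb E_b(Fe^{\mathrm itS})|\le\Psi(t)\,(\mathbb E_bF^2)^{1/2}
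$$
for all real polynomials $F(\mathbf x)$ of degree at most four. Both $1$ and $T$ are such polynomials. The next estimate is proved in Section S1.

**Proposition 5.** *There is $\tau=\tau(\eta)>0$ such that, if $\rho\le\tau$ and $|b|\lambda\le\tau$, then*
$$
\int_R^{\pi\sigma}\Psi(r/\sigma)\,dr\lesssim(1+R)^{-3}+\rho\qquad(0\le R\le\pi\sigma).
$$

**Theorem 6.** *For every $\eta\in(0,1/2]$ there are $c_\eta,C_\eta>0$ with the following property. Let $G$ be a regular graph as in Section I, and let $\eta\le\ell/n\le1-\eta$ with $2\le\ell\le n-2$. Let $s$ be an integer, and put $z=(s-\mu)/\sigma$. If $\rho(1+|z|)\le c_\eta$, then $Y(s,\ell)>0$ and*
$$
\Big|\log\frac{\sigma\,p(s|\ell)}{\phi(z)}\Big|\le C_\eta\,\rho\,(1+|z|^3).
$$

*Proof.* Put $\delta=\rho(1+|z|)$ and $\varepsilon=\rho(1+|z|)^3$. If $c_\eta$ is small, (7) and the intermediate value theorem give $b$ with $|b|\le2|z|/\sigma$ and $\mathbb E_bS=s$. Then $|b|\lambda\lesssim\delta$ and $b\sigma-z=O(\rho z^2)$. Since $p(s|\ell)=e^{\Lambda(b)-bz\sigma}\,\mathbb P_b(S=s)$,
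$$
\frac{\sigma p(s|\ell)}{\phi(z)}=\exp\Big\{\Lambda(b)-\frac{b^2\sigma^2}2+\frac{(b\sigma-z)^2}2\Big\}\cdot\sqrt{2\pi}\,\sigma\,\mathbb P_b(S=s).\tag{9}
$$
The exponent is $O(\rho|z|^3)$ by (7). It therefore suffices to prove
$$
\sqrt{2\pi}\,\sigma\,\mathbb P_b(S=s)=1+O\{\min(\delta^{2/3},\varepsilon)\}.\tag{10}
$$

Following Tikhomirov [15], we use a differential equation for the characteristic function. Let $e_r=e^{\mathrm ir(S-s)/\sigma}$, $f(r)=\mathbb E_be_r$ and $E(r)=f'(r)+rf(r)$. For $r\ge0$, (5) gives
$$
E(r)=-r\,\mathbb E_b\{(T/\sigma^2-1)e_r\}+\frac{\mathrm i}\sigma\mathbb E_b\{(T_b-\mathbb E_bT_b)e_r\}+O\{\delta^2(r+r^3)\}.
$$
By (6) and (8), both $T/\sigma^2-1$ and $(T_b-\mathbb E_bT_b)/\sigma$ have $L^2$ norm $O(\delta)$. Hence
$$
|E(r)|\lesssim\delta(1+r)+\delta^2r^3.\tag{11}
$$

Alternatively, replace $T_b$ by $bT$ in the second term. By (6), this costs $O(\rho^2|z|^3)=O(\rho\varepsilon)$. The polynomial $b(T-\mathbb E_bT)/\sigma$ has $L^2$ norm $O\{|z|(\rho+\delta^2)\}=O(\varepsilon)$. Thus
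$$
|E(r)|\lesssim\varepsilon(1+r)\Psi(r/\sigma)+\rho\varepsilon+\delta^2(r+r^3).\tag{12}
$$

Set $R=\delta^{-1/3}$, which is at most $n^{1/6}\le\pi\sigma$. We have
$$
f(r)-e^{-r^2/2}=\int_0^re^{(y^2-r^2)/2}E(y)\,dy,\qquad \int_y^\infty e^{(y^2-r^2)/2}\,dr\lesssim\frac1{1+y}.
$$
It follows that
$$
\int_0^R|f(r)-e^{-r^2/2}|\,dr\lesssim\int_0^R\frac{|E(y)|}{1+y}\,dy .
$$
The right side is $O(\delta^{2/3})$ by (11). It is also $O(\varepsilon)$ by (12) and Proposition 5. The same proposition bounds $\int_R^{\pi\sigma}|f|$ by $O(\delta)$, and the normal tail beyond $R$ is $O(\delta)$ as well. Now (10) follows from the inversion formula $2\pi\sigma\,\mathbb P_b(S=s)=\int_{-\pi\sigma}^{\pi\sigma}f(r)\,dr$. ∎

## III. Sharpness of the bounds

For strongly regular graphs, the leading error can be computed.

**Proposition 7.** *Suppose that $\ell=n/2$ and that $B$ has exactly two distinct eigenvalues $\gamma_1,\gamma_2$ on $\mathbf 1^\perp$. Put $\gamma=\gamma_1+\gamma_2$. In the ranges of Theorems 4 and 6, respectively,*
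$$
\Lambda(b)=\frac{b^2\sigma^2}2+\frac{\gamma b^3\sigma^2}{12}+O(b^2\lambda^2+b^4\lambda^2\omega^2),
$$
$$
\log\frac{\sigma p(s|\ell)}{\phi(z)}=\frac{\gamma z^3}{12\sigma}+O\big(\rho^2z^4+\{\rho(1+|z|)\}^{2/3}\big).
$$

*Proof.* Off the diagonal, $B_{uv}^2=(1-2\theta)B_{uv}+\theta(1-\theta)$. Expanding the square with $\ell=n/2$ therefore gives
$$
\sum_{u\in U,v\notin U}\Delta_{uv}^2=(\ell-2)\|\mathbf h\|^2+8W^2-2(1-2\theta)W+\text{constant}.
$$
The eigenvalue assumption gives $\|\mathbf h\|^2=2\gamma W-\gamma_1\gamma_2n/4$. Since $\mathbb E_0T=\sigma^2$,
$$
T=\sigma^2+\frac{(n-4)\gamma-2(1-2\theta)}{4(n-1)}\,W+\frac{2(W^2-\sigma^2)}{n-1}.
$$
By (6), $\Lambda'(b)=b\,\mathbb E_bT+O(|b|^3\lambda^2\omega^2)$. Use (7) for $\mathbb E_bW$, together with $\mathbb E_bW^2\lesssim\omega^2+b^2\omega^4$ and $\omega^2/n\le\lambda^2$. The result is
$$
\Lambda'(b)=b\sigma^2+\tfrac14\gamma b^2\sigma^2+O(|b|\lambda^2+|b|^3\lambda^2\omega^2).
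$$
Integration proves the first claim. The second follows from (9), (10) and $b\sigma=z+O(\rho z^2)$. ∎

Consider a sequence of such graphs with $|\gamma|\ge\lambda/2$. Provided that $b\lambda\to0$, the normal MGF has vanishing relative error if and only if $|b|^3\lambda\omega^2\to0$. Provided that $\rho(1+|z|)\to0$, the normal formula for $Y(s,n/2)$ has vanishing relative error if and only if $z=o(\rho^{-1/3})$.

Examples exist at both ends of the spectral range.

- A disjoint union of copies of $K_{k+1}$, with $k\ge2$ and $n$ even, has $\gamma_1=k+\theta$ and $\gamma_2=-1+\theta$. Here $\lambda\asymp k$.
- In an affine plane of order $q=2^j\ge8$, join two points when their line lies in one of $q/4$ fixed parallel classes. Then $\gamma_1=3q/4+\theta$ and $\gamma_2=-q/4+\theta$. Here $\lambda\asymp\sqrt k$.

## IV. Applications

### A. Near-Ramanujan graphs

Suppose that $\theta\le1/2$ and $\lambda=O(\sqrt k)$. Let $k\to\infty$, and take $\beta=\beta_0/k$ with $\beta_0$ fixed. This includes the mean-field critical value $\beta_0=2$ and every larger value. Theorem 4 gives
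$$
\log Z-\log Z_N=O(nk^{-3/2}),
$$
uniformly in $\alpha$. For $k\gg n^{2/3}$, a formula that uses only $n$ and $k$ thus determines $Z$ itself to within a factor $1+o(1)$.

Now allow any degree, with $n$ large and $\ell/n$ bounded away from 0 and 1. Every $\ell$-set satisfies
$$
|W|\le\tfrac12\lambda\|\mathbf x-(\ell/n)\mathbf 1\|^2\le\lambda n/8=O(n\sqrt k).
$$
Theorem 6 covers all integers $s$ with $|s-\mu|\le c\,\omega^2/\lambda\asymp n\sqrt k$. So it estimates $Y(s,\ell)$, and shows that it is positive, throughout a constant fraction of the possible range.

### B. Small p-values in a test of independence

When $\beta=0$, the law of $S$ given the number $\ell$ of active nodes is $p(\cdot|\ell)$ for every $\alpha$. A conditional test of independence against $\beta>0$ therefore has $p$-value $\mathbb P_0(S\ge s)$. Suppose that $\rho\to0$, which is automatic if $k=o(n)$, and that $\ell/n$ is bounded away from 0 and 1. With $\Phi$ the normal distribution function,
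$$
\mathbb P_0(S\ge s)=(1+o(1))\{1-\Phi(z)\}\qquad\text{for }0\le z=o(\rho^{-1/3}).
$$
To see this, choose $z^*\to\infty$ with $2z\le z^*=o(\rho^{-1/3})$. Sum Theorem 6 over the standardized values between $z$ and $z^*$. Since $z^*/\sigma\to0$, the sum is asymptotic to $1-\Phi(z)$. Markov's inequality and (7), with $b=z^*/\sigma$, bound the remaining probability by $e^{-z^{*2}/2+o(1)}$, which is negligible in comparison.

## V. Discussion

Regularity makes the first two moments of the induced edge count independent of the structure of the graph. Our bounds show that, for $|b|\lambda$ small, the one further number $\lambda$ controls the error of the resulting normal approximation. This holds for the MGF and, under the hypotheses of Theorem 6, for each individual count.

The results have limits. They say nothing when $|\beta|\lambda$ is large, which includes much of the parameter range simulated in [1]. Sharpness is proved for the families of Section III at $\ell=n/2$, and other graphs may have smaller errors. The constants in Theorem 6 are not optimized, so its use is asymptotic. Irregular graphs, and the joint edge counts needed for the anisotropic model, are not covered.

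## Supplementary Materials

## S1. Proof of Proposition 5

We use decoupling, as in [4], [16]. The device of splitting the variables into blocks to handle a polynomial factor follows Bentkus and Götze [17]. Throughout, $0\le t\le\pi$, and $\tau\le1/6$ is sufficiently small in terms of $\eta$. In particular, $n\ge\tau^{-2}$ is large.

### A. Random disjoint pairs

Take a uniform sequence of $L$ disjoint ordered pairs from a finite set. Let $g$ be a $[0,1]$-valued function on ordered pairs of distinct elements, with mean $\bar g$. Let $X$ be the sum of $g$ over the chosen pairs. Then
$$
\mathbb Ee^{-X}\le e^{-L\bar g/4}.\tag{S1}
$$
Indeed, choose an independent uniform pair, and move it into the first position by two transpositions of the ground set. The new sequence is uniform, and at most three pairs have changed. Hence $M(y)=\mathbb Ee^{-yX}$ satisfies $-M'(y)\ge L\bar g\,e^{-3y}M(y)$ for $y\ge0$. Dividing by $M$ and integrating over $[0,1]$ gives (S1).

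### B. Extracting fair coins from the Ising model

Use the coupling (4). Since $\|\Sigma\|\le3\tau$, we have $\|\mathbf a\|^2\le30\tau n$ except with probability $e^{-cn}$. Fix such an $\mathbf a$. The set $V_0=\{v:|a_v|\le1\}$ omits at most $30\tau n$ nodes.

The law $\nu_{\mathbf a}$ is that of independent Bernoulli variables with log-odds $a_v+a_*$, conditioned to have sum $\ell$. Choose $a_*$ so that the unconditioned sum has mean $\ell$. If $30\tau\le\eta/2$, then $a_*$ is bounded. So the success probabilities on $V_0$ lie in $[c_1,1-c_1]$ for some $c_1=c_1(\eta)>0$. An integer mean is a mode for a sum of independent Bernoulli variables [18]. By Chebyshev's inequality, the conditioning event therefore has probability at least $cn^{-1/2}$.

Before conditioning, choose a uniform sequence of $\lfloor n/8\rfloor$ disjoint pairs in $V_0$. Each pair takes each of the values $(1,0)$ and $(0,1)$ with probability at least $c_1^2$. We may thus generate it in two stages. With probability $2c_1^2$, declare it *free* and choose between those two values by a fair coin. Otherwise, draw it from the residual law.

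Put $L=\lfloor c_1^2n/50\rfloor$. Except with probability $e^{-cn}$, at least $5L$ pairs are free. The first $5L$ of them, denoted $(u_j,u_j')$, form a uniform sequence of disjoint pairs in $V_0$. Let $\xi_j\in\{0,1\}$ be their coins.

Now condition on the sum being $\ell$. The sum does not depend on these coins, so they remain fair and independent given everything else. At least $n/4$ nodes of $V_0$ are unpaired. Given the pairs and their free status, the conditioning event therefore has probability $O(n^{-1/2})$. So conditioning increases the probability of any event about the pairs and their status by at most a constant factor.

Split the $5L$ coins into five equal blocks, and let $P_m$ average over block $m$. A polynomial $F(\mathbf x)$ of degree at most four has degree at most four in the coins. Each of its monomials misses a block, so $\prod_m(I-P_m)F=0$. Equivalently,
$$
F=\sum_{m=1}^5P_m\prod_{m'<m}(I-P_{m'})F .
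$$
The $P_m$ are commuting orthogonal projections. By Cauchy–Schwarz, $\Psi(t)\lesssim e^{-cn}+\sum_m\|P_me^{\mathrm itS}\|_2$, where the norms are restricted to the event that the construction succeeds.

To bound $\|P_1e^{\mathrm itS}\|_2^2$, take independent copies $\xi_j^*$ of the coins with $j\le L$. Put
$$
\zeta_j=\xi_j-\xi_j^*,\qquad \mathbf y=A\sum_{j\le L}\zeta_j(\mathbf 1_{u_j}-\mathbf 1_{u_j'}),\qquad g(v,v')=\sin^2\{t(y_v-y_{v'})/2\}.
$$
The difference between the two copies of $S$ is affine in the other coins. The coefficient of $\xi_j$, for $j>L$, is $y_{u_j}-y_{u_j'}$. Averaging over these coins gives a product of cosines, whose modulus is at most $\exp\{-\frac12\sum_{j>L}g(u_j,u_j')\}$. The other blocks are treated identically.

Call the first $L$ pairs *columns*. Let $V_1$ be $V_0$ with the column nodes removed, and let $\bar g$ be the mean of $g$ over distinct pairs in $V_1$. Applying (S1) to the other $4L$ pairs gives
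$$
\Psi(t)^2\lesssim e^{-cn}+\max_{V_0}\psi(t),\qquad \psi(t)=\mathbb Ee^{-cn\bar g}.\tag{S2}
$$
Here the columns are uniform in $V_0$, and the $\zeta_j$ are independent of them. The maximum is over sets $V_0$ omitting at most $30\tau n$ nodes. The bounds below are uniform in $V_0$.

### C. The case $k\le n^{1/3}$

For a uniform pair of distinct nodes $v,v'\in V_1$, write $y_v-y_{v'}=\sum_jd_j\zeta_j$, where $d_j\in\{0,\pm1,\pm2\}$. Let $N$ count the $j$ with $|d_j|=1$, and let $N'$ count those with $d_j\ne0$.

The set $V_0$ spans at least $nk/4$ edges, so $v\sim u_j$ has probability at least $c\theta$. Given this event, each of the other three adjacencies in $d_j$ has probability $O(\theta)$, which is small. Hence $\mathbb EN\gtrsim k$.

Given $v$ and $v'$, one specified $d_j$ is nonzero with probability $O(\theta)$, and two are nonzero with probability $O(\theta^2)$. Hence $\mathbb EN'^2\lesssim k^2$. The Paley–Zygmund inequality now gives $\mathbb P(N\ge ck)\ge c$.

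Put $\kappa=\min(1,kt^2)$. Conditionally on the $d_j$, the mean of $g(v,v')$ is
$$
\tfrac12\Big\{1-\prod_j\cos^2(td_j/2)\Big\}\gtrsim\min(1,Nt^2).
$$
Thus $\mathbb Eg\gtrsim\kappa$, while $\mathbb Eg^2\lesssim\min(1,t^4\mathbb EN'^2)\lesssim\kappa^2$. By Paley–Zygmund again, the proportion of pairs in $V_1$ with $g\ge c\kappa$ has expectation at least $c$.

This proportion changes by $O(k/n)$ if one $\zeta_j$ is altered, or if a transposition of $V_0$ is applied to the columns. By Azuma's inequality, it falls below half its mean with probability at most $e^{-cn/k^2}$. Therefore
$$
\psi(t)\lesssim e^{-c\sigma^2t^2}+e^{-cn^{1/3}} .
$$
Since $\sigma e^{-cn^{1/3}}\lesssim n^{-1/2}\le\rho$, Proposition 5 follows in this case.

### D. The case $k>n^{1/3}$

Let $V_2$ consist of the nodes of $V_1$ with at most $\sqrt\tau\,k$ neighbors outside $V_0$. This condition excludes at most $30\sqrt\tau\,n$ nodes, so $|V_2|\ge n/2$. Let $g_0$ be the mean of $g$ over $V_2\times V_2$. Then
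$$
\bar g\ge g_0/4,\qquad 1-2g_0=\Big|\frac1{|V_2|}\sum_{v\in V_2}e^{\mathrm ity_v}\Big|^2\ge0 .
$$

Given the columns, draw $v_1,\dots,v_{62}$ independently and uniformly from $V_2$. Let $X_m$ be the set of nodes adjacent to none of $v_1,\dots,v_m$, with $X_0=V$. Call step $m$ *good* if
$$
\tfrac12\theta|X_{m-1}|\le|X_{m-1}\setminus X_m|\le\tfrac32\theta|X_{m-1}| .
$$
Suppose that the earlier steps are good, and put $X=X_{m-1}$. Since $\theta\le1/2$, we have $|X|\ge4^{1-m}n$. The number of neighbors of $v$ in $X$ differs from $\theta|X|$ by at most $|(B\mathbf 1_X)_v|+1$. Moreover,
$$
\|B\mathbf 1_X\|^2=\|B\mathbf 1_{V\setminus X}\|^2\le62\lambda^2k .
$$
So only $O(\lambda^2/k)$ choices of $v_m$ fail, and step $m$ fails with conditional probability $O(\rho^2)$. Let $\mathcal G$ be the event that the first 60 steps are good.

For $i\le31$, put $R_i=y_{v_{2i}}-y_{v_{2i-1}}$. We have $\psi\le\mathbb Ee^{-2c_2ng_0}$ for some constant $c_2>0$. Define
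$$
\Gamma=\exp\Big\{-\frac{c_2n}{120}\sum_{i\le30}\sin^2(tR_i/2)\Big\}.
$$
Let $\mathbb E'$ denote expectation over the $v_m$ alone. By Markov's inequality, with conditional probability at least $1/4$, the event $\mathcal G$ holds and the sum in $\Gamma$ is at most $120g_0$. This gives the first inequality below. The second follows by treating $g_0\ge1/4$ and $g_0<1/4$ separately:
$$
e^{-c_2ng_0}\le4\,\mathbb E'(1_{\mathcal G}\Gamma),\qquad e^{-c_2ng_0}\le e^{-c_2n/4}+2\,\mathbb E'\cos(tR_{31}).
$$
Multiplying them and using conditional independence, we obtain
$$
\psi(t)\le4e^{-cn}+8\,\mathbb E\{1_{\mathcal G}\,\Gamma\cos(tR_{31})\}.\tag{S3}
$$

*Assign* column $j$ to $i$ if $u_j\in X_{2i-1}\setminus X_{2i}$ and $u_j'\in X_{2i}$. In that case $\zeta_j$ has coefficient 1 in $R_i$, and coefficient 0 in $R_1,\dots,R_{i-1}$. No column is assigned twice.

If the first $2i$ steps are good and $\tau$ is small, the sets $X_{2i-1}\setminus X_{2i}$ and $X_{2i}$ contain at least $ck$ and $cn$ nodes of $V_0$, respectively. Given the $v_m$, the columns have density at most $2^{62}$ relative to the uniform law on sequences avoiding the $v_m$. This is because $n/2\le|V_2|\le n$. By (S1), at least $N=\lceil c_3k\rceil$ columns are then assigned to $i$, except with probability $O(e^{-ck})$, where $c_3>0$ is a small constant.

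Put $\Xi=\zeta_1+\dots+\zeta_N$ and
$$
\Theta(t)=\sup_{r\in\mathbb R}\mathbb E\exp\Big\{-\frac{c_2n}{120}\sin^2\frac{t\Xi+r}2\Big\}.
$$
In (S3), condition on the columns and the $v_m$. First average the $\zeta_j$ assigned to 31. They do not occur in $\Gamma$. If there are at least $N$ of them, the average of the cosine has modulus at most $\cos^{2N}(t/2)\le e^{-ckt^2}$. There are fewer with probability $O(\rho^2+e^{-ck})$, and then we use the bound 1.

Next average the $\zeta_j$ assigned to $30,29,\dots,1$, in that order. Each of these thirty steps contributes a factor of at most $\Theta(t)$, provided it has at least $N$ assigned columns. With (S2), this proves
$$
\Psi(t)\lesssim e^{-ck}+(\rho+e^{-ckt^2})\,\Theta(t)^{15}.\tag{S4}
$$

### E. Integrating the bound

Put $J=\lceil\sqrt k\rceil$, $\epsilon_0=1/\lceil4\sqrt n\rceil$ and $x=t/(2\pi)$. Let $K$ count the integers $0\le j<J$ for which $jx$ is within $\epsilon_0$ of an integer.

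Partition $\mathbb Z$ into intervals of $J$ integers, and partition $\mathbb R/\mathbb Z$ into arcs of length $\epsilon_0$. The map $j\mapsto jx+r/(2\pi)$ sends at most $K$ integers of one interval into one arc. The law of $\Xi$ is a shifted binomial, so it is unimodal with maximum $O(1/J)$. Its maxima over the intervals therefore sum to $O(1/J)$. The maxima of $\exp\{-cn\sin^2(\pi\,\cdot)\}$ over the arcs sum to $O(1)$. Hence $\Theta(t)\lesssim K/J$.

Suppose that $K>1$. Let $q$ be the least positive integer counted by $K$, with $|qx-p|\le\epsilon_0$. Then $0\le p\le q$, and $p/q$ is in lowest terms by minimality. If $0<j<J$ and $|jx-p'|\le\epsilon_0$, then $|p'q-pj|\le(q+j)\epsilon_0<1$. So $j$ is a multiple of $q$, and $j|x-p/q|\le\epsilon_0$. Since $J/\epsilon_0\asymp\sigma$,
$$
\Theta(t)\lesssim\frac1J+\frac1{q\,(1+\sigma|t-2\pi p/q|)}.\tag{S5}
$$
If $K=1$, the second term is absent.

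Because $k>n^{1/3}$, we have $\sigma J^{-7}\lesssim\sqrt n\,k^{-3}\le\rho$. Summing the fifteenth power of the second term in (S5) over all fractions gives
$$
\sigma\int_0^\pi\Theta(t)^{15}\,dt\lesssim\sigma J^{-15}+\sum_{q\ge1}(q+1)q^{-15}\lesssim1 .
$$

If $t\le J^{-1/2}$, then in (S5) either $p=0$, or $qx\ge1/2$ and hence $q\ge J^{1/2}$. If $t>J^{-1/2}$, then $e^{-ckt^2}\le e^{-cJ}$. In both cases,
$$
e^{-ckt^2}\Theta(t)^{15}\lesssim(1+\sigma t)^{-15}+J^{-7}.
$$
Substituting these two estimates into (S4) gives
$$
\sigma\int_{R/\sigma}^\pi\Psi(t)\,dt\lesssim\sigma e^{-ck}+\rho+(1+R)^{-14}+\sigma J^{-7}\lesssim(1+R)^{-3}+\rho .
$$
This completes the proof of Proposition 5. ∎

## References

[1] A. Murua-Sazo and R. Maitra, "Approximations in the homogeneous Ising model," arXiv:1712.02195.

[2] P. A. P. Moran, "The interpretation of statistical maps," *J. Roy. Statist. Soc. B*, 1948.

[3] G. Bresler and D. Nagaraj, "Optimal single sample tests for structured versus unstructured network data," arXiv:1802.06186.

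[4] M. Kwan, A. Sah, L. Sauermann and M. Sawhney, "Anticoncentration in Ramsey graphs and a proof of the Erdős–McKay conjecture," arXiv:2208.02874.

[5] P. Balister, E. Powierski, A. Scott and J. Tan, "A local limit theorem for the edge counts of random induced subgraphs of a random graph," arXiv:2503.23164.

[6] A. Basak and S. Mukherjee, "Universality of the mean-field for the Potts model," *Probab. Theory Related Fields*, 2017.

[7] N. Deb and S. Mukherjee, "Fluctuations in mean-field Ising models," arXiv:2005.00710.

[8] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, 2019.

[9] R. Bauerschmidt, T. Bodineau and B. Dagallier, "Kawasaki dynamics beyond the uniqueness threshold," *Probab. Theory Related Fields*, 2025.

[10] A. Montanari and M. Ren, "Free energy of Ising models under a spectral condition," arXiv:2608.06500.

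[11] W. Richter, "Local limit theorems for large deviations," *Theory Probab. Appl.*, 1957.

[12] N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant, "Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid," *Proc. STOC*, 2019.

[13] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[14] L. H. Y. Chen, X. Fang and Q.-M. Shao, "From Stein identities to moderate deviations," *Ann. Probab.*, 2013.

[15] A. N. Tikhomirov, "On the convergence rate in the central limit theorem for weakly dependent random variables," *Theory Probab. Appl.*, 1980.

[16] R. Berkowitz, "A local limit theorem for cliques in $G(n,p)$," arXiv:1811.03527.

[17] V. Bentkus and F. Götze, "Optimal rates of convergence in the CLT for quadratic forms," *Ann. Probab.*, 1996.

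[18] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, 1964.
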